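# Trading Size for Frequency: A Fixed-Size Universal State Space Neural Operator in Two or More Dimensions

Claude

*Autonomous unpublished manuscript*

## Abstract

Koren and Lanthaler proved that their *State Space Neural Operator* (SS-NO) is universal when its width may grow with the target and the accuracy. We show that in dimension $d\ge2$ the architecture does not have to grow at all. For scalar fields on $[0,1]^d$, the continuum SS-NO with $d+2$ layers, $3d+4$ channels, $d+4$ states and no damping approximates every continuous operator uniformly on every compact set. The activation can be ReLU or GELU, and the weights and frequencies are unrestricted real numbers. In the plane, this is a model with four layers of width ten. For ReLU, we prove that the depth is optimal: no fixed size is universal with $d+1$ layers. Fixed-size ReLU models also fail in dimension one, and they fail with the kernels of the factorized Fourier neural operator. In the plane they fail whenever the frequencies are bounded, whatever the damping.

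## 1 Introduction

Neural operators approximate maps between function spaces, such as the solution operators of partial differential equations. Their basic guarantee is universality: a sufficiently large model approximates any continuous operator on a compact set of inputs. The model usually has to grow as the error decreases.

The State Space Neural Operator (SS-NO) of Koren and Lanthaler (2026) processes a field by bidirectional scans, one coordinate axis at a time. They prove that it is universal once it has a full field of view, which takes $d$ layers in dimension $d$, provided that the channel width is arbitrary. They also show that it contains the factorized Fourier neural operator (F-FNO), and argue that learnable damping and learnable frequencies make it more expressive. This leaves open how much width is needed and how large the gain over F-FNO can be.

This paper answers both questions for the continuum model with unrestricted real parameters. For $d\ge2$, **two layers beyond a full field of view make a single SS-NO of fixed size universal**, with ReLU or GELU activation. The scans turn positions along an axis into the neurons of an arbitrarily wide network. A few frequencies store all the weights of that network.

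We then show, for ReLU, that the ingredients are necessary. Fixed-size universality fails with one layer fewer, in one dimension, and with F-FNO kernels. In the plane it also fails with bounded frequencies. The last statement is the hardest, because the weights are unbounded and a factorized layer passes on whole functions of one variable. We prove it by bounding the oscillation that repeated scans and activations can create.

## 2 Related Work

### 2.1 Neural Operators

Universality theorems go back to Chen and Chen (1995). They cover the Fourier neural operator (Kovachki et al., 2021) and architectures whose only nonlocal operation is an average (Lanthaler, Li and Stuart, 2023). Yu et al. (2021) obtain bounded width at unbounded depth. Schwab et al. (2023) approximate Lipschitz operators with algebraically many parameters, using superexpressive activations or nonstandard networks. In all these results the parameter count grows with the accuracy.

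Lanthaler and Stuart (2023) prove exponential lower bounds for ReLU networks acting on finitely many linear measurements, and for discretized FNOs. Lanthaler (2024) shows that approximating general Lipschitz operators takes exponentially many *bits* in any architecture. Our theorem is consistent with both, since it uses exact integrals and unlimited precision.

### 2.2 State Space Models and Networks of Fixed Size

Temporal state space and oscillator models are universal when their hidden dimension grows (Wang and Xue, 2023; Lanthaler, Rusch and Mishra, 2023). Bendahi et al. (2026) study the stability and discretization error of SS-NO.

For functions of finitely many variables, specially chosen activations give universal networks of fixed size (Maiorov and Pinkus, 1999; Yarotsky, 2021; Zhang et al., 2022). Their size grows with the number of inputs, so they do not give a fixed-size operator. We borrow two ideas from Yarotsky: storing a table in an irrational winding of a torus, and excluding fixed-size universality by Khovanskii's (1991) zero counts. Here the activation is standard and the input is infinite-dimensional. The zero count must also survive integrals that depend on a parameter.

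## 3 Methodology

### 3.1 Problem Formulation

Let $D=[0,1]^d$ and $t_+=\max(t,0)$. A family of operators $\Psi:C(D)\to C(D)$ is **universal** if, for every compact $\mathcal K\subset C(D)$, every continuous $\mathcal G:\mathcal K\to C(D)$ and every $\epsilon>0$, some member satisfies
$$\|\mathcal G-\Psi\|_{\mathcal K}:=\sup_{u\in\mathcal K}\sup_{x\in D}|\mathcal G(u)(x)-\Psi(u)(x)|\le\epsilon .$$

### 3.2 Spatial State Space Model

We use the model from Section 4 of Koren and Lanthaler (2026),
$$\Psi=\mathcal Q\circ\mathcal L_L\circ\dots\circ\mathcal L_1\circ\mathcal R .$$
The lifting $\mathcal R(u)(x)=R(u(x),x)\in\mathbb R^H$ and the projection $\mathcal Q(v)(x)=Q(v(x))\in\mathbb R$ are networks with one hidden layer of $H$ units. Each layer scans along one axis $j$:
$$\mathcal L(v)(x)=\sigma\Big(Wv(x)+b+\int_0^1\kappa(x_j-t)\,v(x_{j\to t})\,dt\Big).\tag{1}$$
Here $x_{j\to t}$ is $x$ with its $j$-th coordinate replaced by $t$. The kernel has $K$ states in each direction:
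$$\kappa(t)=\operatorname{Re}\sum_{k=1}^K e^{-\rho_k^\pm|t|}\,e^{i\omega_k^\pm t}\,C_k^\pm(B_k^\pm)^T\qquad\text{for }\pm t>0,\tag{2}$$
with damping rates $\rho_k^\pm\ge0$ and frequencies $\omega_k^\pm\in\mathbb R$. We call $(L,H,K)$ the **size**. Our construction uses real vectors $B_k^\pm,C_k^\pm$. Our lower bounds allow complex ones.

**Comparison with F-FNO.** Call a kernel **spectral** if one formula
$$\kappa(t)=\operatorname{Re}\sum_{k=1}^Ke^{\lambda_kt}C_kB_k^T,\qquad\lambda_k\in\mathbb C,$$
holds for both signs of $t$. An F-FNO kernel (Tran et al., 2023) with Fourier cut-off $M$ is spectral, with $K\le(M+1)H$. We allow arbitrary $\lambda_k$, so the frequencies of a spectral kernel may also be learned.

## 4 Theory

### 4.1 Universality at a Fixed Size

**Theorem 1.** *Let $d\ge2$. Let $\sigma$ be continuous, with $\sigma(\lambda t)/\lambda\to t_+$ locally uniformly as $\lambda\to\infty$. Then the SS-NOs of size*
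$$L=d+2,\qquad H=3d+4,\qquad K=d+4,$$
*with scan order $1,2,\dots,d,1,2$, zero damping, and unrestricted weights and frequencies, form a universal family.*

The hypothesis covers ReLU, GELU, SiLU and softplus. For $d=2$ the model has fewer than 2,000 parameters.

The proof is in Appendix A. Two frequencies produce a function with many rationally independent zeros, which we call a comb. A third frequency can then take nearly any prescribed values at these zeros. Two ReLU channels concentrate a scan on the zeros, so that it evaluates a sum over arbitrarily many neurons. We do this along the first axis to measure the input, and along the second to assemble the output.

### 4.2 Sharpness and the Role of Adaptivity

Let $\mathcal K_1$ be the set of 1-Lipschitz functions on $D$ bounded by one. Let $\mathcal S(u)(x)=u(\mathbf 1-x)$ be the reflection operator.

**Theorem 2.** *Fix a size $(L,H,K)$. The following hold for arbitrary weights and any order of the scan axes.*

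*(a) If $d=1$ and $\sigma$ is continuous, then $\|\mathcal S-\Psi\|_{\mathcal K_1}\ge 1/(8KL+4)$.*

*(b) If $d\ge2$, $\sigma=\mathrm{ReLU}$ and $L\le d+1$, then $\|\mathcal S-\Psi\|_{\mathcal K_1}\ge c_d/(HK)$, where $c_d>0$ depends only on $d$.*

*(c) If $d\ge2$ and $\sigma=\mathrm{ReLU}$, there is $f\in C(D)$ with $\|f\|_\infty=1$ such that $\|f-\Psi(0)\|_\infty\ge1$ for every $\Psi$ of this size with spectral kernels.*

*(d) If $d=2$, $\sigma=\mathrm{ReLU}$ and $\Omega<\infty$, there is an integer $m$ such that $\|\cos(\pi mx_1)-\Psi(0)\|_\infty\ge1$ for every $\Psi$ of this size with all frequencies in $[-\Omega,\Omega]$ and arbitrary damping.*

The proofs are in Appendices B and C. For ReLU, the two theorems give the following picture.

| Architecture | Least depth at which some fixed size is universal |
|---|---|
| SS-NO, $d\ge2$, with or without damping | exactly $d+2$ |
| SS-NO, $d=1$ | none |
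| SS-NO, $d=2$, bounded frequencies | none |
| F-FNO, $d\ge2$, even with learnable frequencies | none |

Koren and Lanthaler compare four variants, which learn both damping and frequency, only one of them, or neither. In the plane, with ReLU, exactly the two variants that learn frequencies are universal at a fixed size.

## 5 Conclusion and Future Work

In dimension $d\ge2$, the growing width in the universality theorem for SS-NO can be replaced by $3d+4$ channels. The price in depth is two layers, which is optimal for ReLU. No ReLU F-FNO of fixed size has this property, so the gap between the two architectures is unbounded.

These results concern representation. The construction needs very large parameters and very fine spatial scales, and it makes no claim about training or about a fixed grid. It does show that no lower bound based on parameter count alone can grow with the accuracy for the continuum SS-NO in these dimensions. Such a bound must also restrict magnitudes, precision or resolution.

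We have not proved parts (b)–(d) of Theorem 2 for GELU, or part (d) for $d\ge3$.

## Appendix A. Universality at a Fixed Size

### A.1 Waves and Combs

A **wave** is a function $a+a'\sin(\omega t)$. A **comb** is a sum of two waves whose zeros in $[0,1]$ are simple, lie in $(0,1)$, and are linearly independent over $\mathbb Q$. We call these zeros its **teeth**.

**Lemma A.1.** *(i) For every $n$, some comb has a tooth in each interval $((i-1)/n,i/n)$, $1\le i\le n$.*

*(ii) Any prescribed values at the teeth of a comb can be approximated arbitrarily well by a wave. If the values lie in $[0,1]$, the wave can be chosen with range in $[0,1]$.*

*Proof.* (i) The function $s_0(t)=\sin(2\pi nt)-\frac12$ has $2n$ simple zeros $a_l$ in $[0,1]$, two in each of the given intervals. The analytic functions $\beta\mapsto\sin(\beta a_l)$ are linearly independent. Hence, for all but countably many $\beta$, the numbers $e_l=\sin(\beta a_l)/s_0'(a_l)$ are independent over $\mathbb Q$. Fix such a $\beta$.

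For small $|\tau|$, the function $s_0(t)-\tau\sin(\beta t)$ has exactly $2n$ zeros $\theta_l(\tau)$ in $[0,1]$. They are simple and analytic in $\tau$, with $\theta_l(0)=a_l$ and $\theta_l'(0)=e_l$. For each nonzero integer vector $(m_l)$, the function $\sum_l m_l\theta_l(\tau)$ is therefore nonconstant and has countably many zeros. Any small $\tau$ outside all these zero sets gives a comb.

(ii) By Kronecker's theorem, if $\theta_1,\dots,\theta_N$ are independent over $\mathbb Q$, then $\{(\omega\theta_l)_l:\omega\in\mathbb R\}$ is dense in $(\mathbb R/2\pi\mathbb Z)^N$. So the vectors $(\sin\omega\theta_l)_l$ are dense in $[-1,1]^N$. Shift and rescale. ∎

The next lemma turns an integral of two neurons into a sum of many. Put
$$T_{\delta,\eta}[A,c,s]=\frac{(A+\delta c-|s|/\eta)_+-(A-|s|/\eta)_+}{2\delta\eta}.$$

**Lemma A.2.** *Let $s$ be a comb with teeth $\theta_n$, and let $c$ be continuous. Let $A(t,p)$ and $q(t,p)$ be continuous, with $p$ in a compact metric space. As first $\eta\downarrow0$ and then $\delta\downarrow0$,*
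$$\int_0^1q\,T_{\delta,\eta}[A,c,s]\,dt\ \longrightarrow\ \sum_n\frac{c(\theta_n)}{|s'(\theta_n)|}\,q(\theta_n,p)\,A(\theta_n,p)_+$$
*uniformly in $p$.*

*Proof.* The function $(A-|s|/\eta)_+$ vanishes unless $|s|\le\eta\|A\|_\infty$, and this set shrinks to the teeth. Near each tooth substitute $z=s(t)/\eta$. Since $\int_{\mathbb R}(a-|z|)_+dz=a_+^2$, uniform continuity gives
$$\frac1\eta\int_0^1q\,(A-|s|/\eta)_+\,dt\ \longrightarrow\ \sum_n\frac{q(\theta_n,p)}{|s'(\theta_n)|}A(\theta_n,p)_+^2$$
uniformly in $p$. Apply this to $A+\delta c$ and to $A$, and use $|(a+h)_+^2-a_+^2-2ha_+|\le h^2$. ∎

### A.2 A Dense Family of Operators

Following Koren and Lanthaler, identify continuous operators on $\mathcal K$ with elements of $C(\mathcal K\times D)$. Write $x'=(x_j)_{j\ne2}$. For $a\in D$ and $t\in\mathbb R$, define
$$I_a(u)=\int_{a_2}^1\!\!\cdots\!\int_{a_d}^1u(a_1,y_2,\dots,y_d)\,dy_d\cdots dy_2,
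\qquad
q(t)=\begin{cases}\cos t,&t\ge0,\\1,&t<0.\end{cases}$$
The kernel $q$ is continuous and has the form (2), with one undamped state in each direction.

**Lemma A.3.** *The finite sums*
$$F(u,x)=\sum_i\gamma_i\,q(x_2-t_i)\,\big(\ell_i(u)+b_i-|x'-r_i|_1\big)_+\tag{3}$$
*are dense in $C(\mathcal K\times D)$. Here $\gamma_i,b_i\in\mathbb R$, $t_i\in[0,1]$, $r_i\in[0,1]^{d-1}$ and $\ell_i\in\operatorname{span}\{I_a:a\in D\}$.*

*Proof.* The functions $z\mapsto(z+b)_+$ have dense span on any compact interval. So the closure of the sums (3) contains every product
$$e^{\ell(u)}\,q(x_2-t)\prod_{j\ne2}e^{-|x_j-r_j|}.$$
It suffices to show that each factor ranges over a family with dense span.

Differentiating in $a_2,\dots,a_d$ shows that the functionals $I_a$ separate points of $\mathcal K$. The functions $e^{\ell(u)}$ thus span a unital algebra that separates points, and Stone–Weierstrass applies.

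Suppose a finite signed measure $\mu$ on $[0,1]$ satisfies $U(t):=\int q(x-t)\,d\mu(x)=0$ for all $t\in[0,1]$. Since $q'''+q'=-\delta_0$, we have $U'''+U'=\mu$ in distributions. So $\mu$ is supported on $\{0,1\}$. Then $U(t)=\mu\{0\}+\mu\{1\}\cos(1-t)$, which forces $\mu=0$. By Hahn–Banach, the translates of $q$ have dense span.

For $e^{-|x-t|}$ the same argument applies. Now $U-U''=2\mu$, and then $U(t)=\mu\{0\}e^{-t}+\mu\{1\}e^{t-1}$. ∎

### A.3 Proof of Theorem 1

We first take $\sigma=\mathrm{ReLU}$. By Lemma A.3, it suffices to approximate a sum (3).

**Step 1: Placing the terms on two combs.** Choose a comb $\tilde s$ so fine that the $t_i$ can be moved to distinct teeth with an arbitrarily small change in $F$. Add terms with $\gamma_i=0$ and relabel, so that $t_1<\dots<t_m$ are all its teeth. Set $t_0=0$ and $\ell_0=0$, and write
$$\ell_i-\ell_{i-1}=\sum_{n\in J_i}\alpha_nI_{a_n}$$
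with disjoint finite index sets $J_i$.

The map $(a,u)\mapsto I_a(u)$ is uniformly continuous on $D\times\mathcal K$. At the cost of another arbitrarily small change, we may therefore assume that the first coordinates of the $a_n$ are distinct teeth $\theta_n$ of a second comb $s$. Add its unused teeth to $J_1$ with $\alpha_n=0$.

For $n\in J_i$, choose $h_n\in(t_{i-1},t_i)$. Choose $\Lambda$ so that $\Lambda|t_i-h_n|>\sup_{u\in\mathcal K}\|u\|_\infty$ for all $i$ and $n$. Define
$$Z(u,t)=\sum_n\alpha_n\big(I_{a_n}(u)+\Lambda(t-h_n)\big)_+ .$$
At $t=t_i$, the active terms are exactly those with $n\in J_1\cup\dots\cup J_i$. Hence $Z(u,t_i)-\ell_i(u)$ does not depend on $u$. After changing $b_i$, we can replace $\ell_i(u)$ by $Z(u,t_i)$ in (3).

**Step 2: Replacing coefficient lists by waves.** Fix both combs and $\Lambda$. Then $F$ depends continuously on its remaining coefficients, and each list of coefficients is indexed by the teeth of one comb. By Lemma A.1(ii), an arbitrarily small change gives
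$$Z(u,t)=\sum_n\frac{c(\theta_n)}{|s'(\theta_n)|}\Big(w(u,\theta_n)+\Lambda\big(t-h(\theta_n)\big)\Big)_+,\tag{4}$$
$$F(u,x)=\sum_i\frac{\tilde c(t_i)}{|\tilde s'(t_i)|}\,q(x_2-t_i)\Big(Z(u,t_i)+\tilde h(t_i)-|x'-r(t_i)|_1\Big)_+,\tag{5}$$
where $w(u,t)=I_{(t,g_2(t),\dots,g_d(t))}(u)$. Here $c,h,\tilde c,\tilde h$, the $g_j$ and the components $r_j$ of $r$ are waves, and the $g_j$ take values in $[0,1]$.

**Step 3: Replacing sums by scans.** Regard $s,c,h,g_j$ as functions of $x_1$, and $\tilde s,\tilde c,\tilde h,r$ as functions of $x_2$. Set $w_1=u$. For $j=2,\dots,d$, define
$$P_j=\big(w_{j-1}+\Gamma(x_j-g_j)\big)_+-\big(\Gamma(x_j-g_j)\big)_+,\qquad w_j=\int_0^1P_j\,dx_j .$$
We have $|P_j|\le|w_{j-1}|$, so $\|w_j\|_\infty\le\|u\|_\infty$. Moreover, $P_j=w_{j-1}\mathbf 1_{x_j>g_j}$ unless $|x_j-g_j|\le\|u\|_\infty/\Gamma$. Hence $w_d\to w(u,x_1)$ uniformly on $\mathcal K\times D$ as $\Gamma\to\infty$. Next define
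$$P_{d+1}=T_{\delta,\eta}\big[w_d+\Lambda(x_2-h),\,c,\,s\big],\qquad \hat Z=\int_0^1P_{d+1}\,dx_1,$$
$$P_{d+2}=T_{\tilde\delta,\tilde\eta}\big[\hat Z+\tilde h-|x'-r|_1,\,\tilde c,\,\tilde s\big],\qquad \hat F(u,x)=\int_0^1q(x_2-t)\,P_{d+2}(x_{2\to t})\,dt .$$

Choose the parameters from last to first. By Lemma A.2 and (5), we can fix $\tilde\delta,\tilde\eta$ so that $\hat F$ would be close to $F$ if $\hat Z$ were $Z(u,x_2)$. With these fixed, $\hat F$ depends continuously on $\hat Z$ in the supremum norm. By Lemma A.2 and (4), we can fix $\delta,\eta$ so that $\hat Z$ would be sufficiently close to $Z$ if $w_d$ were $w$. Finally take $\Gamma$ large. This makes $\|\hat F-F\|_{\mathcal K}$ as small as we wish.

**Step 4: Counting layers, states and channels.** For $\ell=2,\dots,d+2$, layer $\ell-1$ stores the two ReLU terms of $P_\ell$, and layer $\ell$ integrates $P_\ell$ using one undamped state in each direction. The axes are those stated in the theorem. A bounded field passes through a ReLU in one channel if we add a large constant and subtract it later.

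One forward state applied to a constant channel produces a sine:
$$\omega\int_0^{x_j}\cos\big(\omega(x_j-t)\big)\,dt=\sin(\omega x_j).$$
Layer 1 produces the $d+3$ sines in $s,c,h,g_2,\dots,g_d$. Layer 2 produces the $d+3$ sines in $\tilde s,\tilde c,\tilde h,r$ and also integrates $P_2$. Thus $K=d+4$ suffices.

The channels are allocated as follows. Absolute values are recovered from $|z|=z_++(-z)_+$.

| Output of | Stored fields | Channels |
|---|---|---|
| lifting | $1,\ u,\ x$ | $d+2$ |
| layer 1 | two terms of $P_2$; $(\pm s)_+$; $c,\ h$; $g_j$ for $j\ge3$; $x$; $1$ | $2d+5$ |
| layer 2 | two terms of $P_3$; $(\pm\tilde s)_+$; $\tilde c,\ \tilde h$; $(\pm(x_j-r_j))_+$ for $j\ne2$ | $2d+4$ |
| layer 2, in addition if $d\ge3$ | $\lvert s\rvert$; $c$; $x_2-h$; $x_j-g_j$ for $j\ge4$ | $d$ |

Each layer $\ell=3,\dots,d+1$ replaces the two terms of $P_\ell$ by those of $P_{\ell+1}$ and copies the other channels. In every layer, each required ReLU argument is an affine combination of the previous channels and the current scan outputs. The last layer stores $\hat F$ plus a constant, which $Q$ removes. Thus $H=3d+4$ suffices.

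**Other activations.** Replace every ReLU by $\sigma(\lambda\,\cdot)/\lambda$ and absorb the two factors into the adjacent weights. The size and the damping do not change. As $\lambda\to\infty$, the outputs converge uniformly on $\mathcal K\times D$, by induction over the layers. ∎

## Appendix B. Necessity of Dimension, Depth and Scans

Parts (a) and (b) use Borsuk–Ulam in the manner of DeVore et al. (1989): a continuous map from the unit sphere of a normed space of finite dimension greater than $n$ into $\mathbb R^n$ agrees at some antipodal pair.

Consider a layer along axis $j$ and a point with $x_j<\frac12$. The range $t\ge\frac12$ contributes to the integral in (1) the amount
$$\operatorname{Re}\sum_ke^{\lambda_kx_j}C_k^-z_k,\qquad z_k=\int_{1/2}^1e^{-\lambda_kt}(B_k^-)^Tv(x_{j\to t})\,dt,\tag{6}$$
where $\lambda_k=\rho_k^-+i\omega_k^-$. So on each line, only $2K$ real numbers cross the midpoint in this direction.

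### B.1 Proof of Theorem 2(a)

Let $n=2KL+1$. Place $n$ non-overlapping tents $\phi_i$ of height and half-width $1/(4n)$ in $[\frac12,1]$. For $\|\xi\|_\infty=1$, put $u_\xi=\sum_i\xi_i\phi_i\in\mathcal K_1$.

The numbers (6), over all layers, define a continuous map of $\xi$ into $\mathbb R^{2KL}$. They therefore agree at some pair $\pm\xi$. By induction over the layers, $\Psi(u_\xi)=\Psi(u_{-\xi})$ on $[0,\frac12)$. The two reflected inputs differ by $1/(2n)$ at some point of this interval. One of the two errors is at least $1/(4n)$. ∎

### B.2 Proof of Theorem 2(b)

There are at most $d-1$ layers strictly between the first and the last. Choose an axis $j$ scanned by none of them. Let $D_-=\{x\in D:x_j<\frac12\}$, and write $\bar x$ for the coordinates other than $x_j$.

**A region where the lifting is affine.** The hidden units of $R$ switch on at most $H$ hyperplanes in $\mathbb R^{1+d}$. Consider the box $[-\frac12,\frac12]\times(D\setminus D_-)$. Its points within distance $\varrho\sqrt{d+1}$ of these hyperplanes or of its boundary have volume $O_d(H\varrho)$. So, for $\varrho=c_d'/H$, the box contains a cube $(t_0,x^0)+[-\varrho,\varrho]^{1+d}$ on which $R$ is affine.

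Let $n=4K+1$. Place $n$ non-overlapping tents $\phi_i$ of height one and half-width $\varrho/n$ in $[x_j^0-\varrho,x_j^0+\varrho]$. For $\|\xi\|_\infty\le1$, set
$$u_\xi(x)=t_0+\frac{\varrho}{2n}\Big(1-\frac{|\bar x-\bar x^0|}{\varrho}\Big)_+\sum_i\xi_i\phi_i(x_j).$$
Then $u_\xi\in\mathcal K_1$, and $\mathcal R(u_\xi)-\mathcal R(u_0)=(u_\xi-u_0)\,e$ for a fixed vector $e$.

**Hiding the input from the first layer.** If layer 1 scans along $j$, impose
$$\sum_i\xi_i\int e^{-\lambda_kt}\phi_i(t)\,dt=0\qquad(k=1,\dots,K)$$
for its exponents $\lambda_k$. Otherwise impose nothing. This defines a subspace $E$ of dimension at least $2K+1$. By (6), the output of layer 1 on $D_-$ does not depend on $\xi\in E$. The same holds for layers $2,\dots,L-1$, since they do not scan along $j$.

**The last layer.** On the half-line $\{x\in D_-:\bar x=\mathbf 1-\bar x^0\}$, the output now depends on $\xi\in E$ through at most $2K$ continuous real functions. Hence some $\xi\in E$ with $\|\xi\|_\infty=1$ gives the same output there as $-\xi$. At some point of this half-line, $\mathcal S(u_\xi)$ and $\mathcal S(u_{-\xi})$ differ by $\varrho/n$. The error is at least $\varrho/(2n)\ge c_d/(HK)$. ∎

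### B.3 Proof of Theorem 2(c)

We use Warren's (1968) bound in the form given by Goldberg and Jerrum (1995). If $M\ge P$, then $M$ polynomials of degree at most $\Delta$ in $P$ real variables have at most $(8e\Delta M/P)^P$ sign patterns in $\{-,0,+\}^M$.

For a spectral kernel, the integral in (1) equals $\operatorname{Re}\sum_ke^{\lambda_kx_j}C_kz_k$, where $z_k$ does not depend on $x_j$. Fix a product grid of $n^d$ points. Treat the following as free variables:

- all weights;
- the $n$ grid values of each exponential;
- the $n^{d-1}$ grid values of each $z_k$.

Since $d\ge2$, this gives $O(n^{d-1})$ real variables. Constants depend only on $d$ and the size.

At one grid point, each activation pattern makes every pre-activation and the output a polynomial of bounded degree in these variables. The signs of these $O(1)$ polynomials determine the sign of $\Psi(0)$ at that point. So $\Psi(0)$ has at most $2^{O(n^{d-1}\log n)}$ sign patterns on the grid. For large $n$, some pattern in $\{\pm1\}^{n^d}$ is missing. Let $f$ be a continuous interpolant of it with $\|f\|_\infty=1$. ∎

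The same count applies if a layer sums spectral convolutions along all axes, as in the original F-FNO.

## Appendix C. Necessity of Unbounded Frequencies

We may assume $\Omega\ge1$. We show that, after a small perturbation of the biases, every channel is piecewise a sum of products of one-variable functions with controlled zeros. Throughout, *bounded* means bounded in terms of $\Omega$ and the complexities of the given objects. Bounds never depend on real coefficients.

### C.1 Counting Zeros

A **chain** is a tuple of real analytic functions on a bounded open interval, built by the following rules. In them, $P$ denotes a real polynomial.

1. The identity function alone is a chain.
2. If $f$ is a chain and $F$ is analytic on its interval with $F'=P(f,F)$, then $(f,F)$ is a chain.
3. Let $f$ and $g$ be chains on $I$ and $J$. Let $\gamma:J\to I$ be analytic, and suppose that for all $t\in J$,
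$$P(f(\gamma(t)),g(t))=0,\qquad \Delta(t):=\partial_s\big[P(f(s),g(t))\big]_{s=\gamma(t)}\ne0 .$$
Then $(g,f\circ\gamma,1/\Delta)$ is a chain on $J$.

The complexity of a chain bounds the number of steps in its construction tree and the degrees used. By induction, a chain contains the identity, restricts to a chain on any open subinterval, and has derivatives that are polynomials of bounded degree in its members.

Call a function **simple** if it is a polynomial in a chain. Its complexity also bounds the degree of this polynomial. Rule 3 with the equation $s=t$ joins two chains, so sums and products of simple functions are simple. Rule 3 also gives compositions, and inverses of simple functions with nowhere vanishing derivative. Rule 2 gives antiderivatives and the functions $e^{\rho t}$. Each of these operations preserves bounded complexity.

For $|\omega|\le\Omega$, the functions $\cos\omega t$ and $\sin\omega t$ are simple on any interval $(t_0,t_0+1/\Omega)$. Indeed, they are polynomials in $\tau=\tan(\omega(t-t_0)/2)$ and $p=1/(1+\tau^2)$, which satisfy $\tau'=\omega(1+\tau^2)/2$ and $p'=-\omega\tau p$.

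The next lemma adapts Khovanskii's Rolle argument to these chains. A zero is *nondegenerate* if the Jacobian there is invertible.

**Lemma C.1.** *Let $f^1,\dots,f^n$ be chains. Let $G:I_1\times\dots\times I_n\to\mathbb R^n$ be a polynomial map in $f^1(t_1),\dots,f^n(t_n)$. The number of nondegenerate zeros of $G$ is bounded in terms of $n$, its degree and the complexities of the chains.*

*Proof.* We induct on the total number of uses of rules 2 and 3, for all $n$ and all degrees at once. If there are none, apply Bézout's theorem. Otherwise we may assume that the construction of $f^1$ ends with one of these rules. Fix any $N$ nondegenerate zeros.

**Case 1: The last step is rule 3.** Introduce variables $s\in I$ and $z$, with $z$ in a sufficiently large bounded interval. Replace $f\circ\gamma$ by $f(s)$ and $1/\Delta$ by $z$. Add the equations
$$P(f(s),g(t_1))=0,\qquad z\,\partial_s\big[P(f(s),g(t_1))\big]=1 .$$
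Their Jacobian in $(s,z)$ is invertible at the lifted zeros. So our zeros lift to $N$ nondegenerate zeros of a system with one step fewer.

**Case 2: The last step is rule 2.** Write $G(t)=\hat G(t,F(t_1))$, where $\hat G$ is polynomial in the shorter chains and in a new variable $z$. Let $U$ be the product of $I_1\times\dots\times I_n$ with a bounded open interval containing the $N$ values of $F$.

By Sard's theorem, choose a small $c$ that is a regular value of both $G$ and $\hat G$. Then $C=\{\hat G=c\}\subset U$ is a smooth curve. The function $\phi=z-F(t_1)$ has only simple zeros on $C$. It has at least $N$ of them, because nondegenerate zeros persist. Mark $N$ of these zeros, and let $N_0$ be the number of noncompact components of $C$ containing a mark.

The signed maximal minors of $D\hat G$ form a nonvanishing tangent field $X$ on $C$. Where $\phi=0$, we have
$$X\phi=X_z-P(f(t_1),z)\,X_{t_1}=:J(t,z).$$
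The function $J$ is polynomial in the shorter chains and $z$. It has opposite signs at consecutive zeros of $\phi$. The marks bound at least $N-N_0$ arcs with disjoint interiors, and $J$ takes both signs on each. For a small regular value $c'$ of $J|_C$, the system $(\hat G-c,\,J-c')$ therefore has at least $N-N_0$ nondegenerate zeros.

Let $\beta$ be the product of the distances to the faces of $U$, which is a polynomial on $U$. It is positive, and has infimum zero on every noncompact component of $C$. For a small regular value $c''>0$ of $\beta|_C$, the system $(\hat G-c,\,\beta-c'')$ has at least $N_0$ nondegenerate zeros.

Both systems have one step fewer and bounded degree. So $N$ is bounded. ∎

We need two consequences.

- **(Z1)** A simple function $a$ that is not identically zero has boundedly many zeros.
- **(Z2)** Let $v,w$ be polynomials in chains $f(x),g(y)$. On a level curve $\{v=b\}$ in an open set where $b$ is a regular value, $w$ has boundedly many isolated zeros.

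To see these, take finitely many isolated zeros. For a small generic $c>0$, each has its own nearby nondegenerate solution of $a^2=c$, respectively of $v=b,\ w^2=c$. Lemma C.1 bounds their number.

### C.2 Functions on the Square

Write $(x,y)$ for points of $[0,1]^2$. A **wall** is a graph $x=\gamma(y)$ in the square over an open interval, where $\gamma$ is simple and either constant or has nowhere vanishing derivative.

A **partition** cuts the square into finitely many open horizontal strips, and cuts each strip by walls $0\equiv\gamma_0<\dots<\gamma_r\equiv1$. Its **cells** are the open regions between consecutive walls.

A continuous function $v$ on the square is **tame** if, on each cell of some partition,
$$v(x,y)=\sum_ia_i(x)\,b_i(y),\tag{7}$$
where the sum is finite and $a_i,b_i$ are simple on the two projections of the cell. The complexity of $v$ bounds the numbers of cells and terms, and the complexities of all simple functions involved.

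**Refinement.** Given boundedly many walls and horizontal lines, there is a partition of bounded complexity whose cells avoid them. Add the walls $x=0$ and $x=1$. Then cut at the given lines, at the endpoints of the walls, and at the isolated crossings of pairs of walls. By (Z1), there are boundedly many cuts.

Common refinements show that sums and products of tame functions are tame. Exchanging $x$ and $y$ also preserves tameness. Nonconstant walls become their inverses, horizontal and vertical segments are exchanged, and we refine again. Each new cell is connected and avoids the old boundaries, so it lies in one old cell.

**Traces.** Suppose a function of the form (7) on a cell has a horizontal limit at every point of one of the cell's walls $\gamma$. Then this trace is a simple function of $y$, of bounded complexity. If $\gamma$ is strictly monotone on the open strip, its values lie in the $x$-projection of the cell, and the trace is $\sum_ia_i(\gamma(y))b_i(y)$. If $\gamma$ is constant, the trace is a pointwise limit in the finite-dimensional span of the $b_i$, so it belongs to that span.

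**Lemma C.2.** *Let $v$ be tame. The following functions are tame, of bounded complexity:*

*(i) any scalar scan of $v$ along either axis, with boundedly many states and frequencies in $[-\Omega,\Omega]$;*

*(ii) $(v-b)_+$, for almost every $b\in\mathbb R$.*

*Proof.* (i) By symmetry, consider the $x$-axis. The real and imaginary parts of $e^{\pm\lambda x}$ are tame when $|\operatorname{Im}\lambda|\le\Omega$, using vertical walls at most $1/\Omega$ apart. Since $e^{\lambda(x-t)}=e^{\lambda x}e^{-\lambda t}$, it suffices to treat $V(x,y)=\int_0^xv(t,y)\,dt$ and $V(1,y)$.

On each cell put $\Phi=\sum_iA_i(x)b_i(y)$, where $A_i'=a_i$. Since $\partial_x\Phi=v$ is uniformly bounded, $\Phi$ has traces on both walls. On a given cell, $V$ equals $\Phi$ minus its left trace, plus the differences of right and left traces from all cells to its left. This has the form (7). Likewise, $V(1,y)$ is a sum of trace differences on each strip.

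(ii) Take $b$ to be a regular value of $v$ on every cell, and different from every constant trace of $v$. By Sard's theorem, this excludes a null set. By (Z1), each trace equals $b$ at boundedly many heights.

Fix a cell and let $C=\{v=b\}$ inside it. This is an analytic curve. On each component, $v_xv_y$ either has only isolated zeros or vanishes identically. In the second case, analyticity forces $v_x\equiv0$ or $v_y\equiv0$ on the component, which is then a horizontal or vertical segment. A horizontal component reaches the walls, so the traces equal $b$ at its height.

Cut the strip at the heights where a trace equals $b$, and at the heights of the isolated zeros of $v_xv_y$ on $C$. By (Z1) and (Z2), there are boundedly many cuts.

Over a remaining open interval $J$, we have $v_x\ne0$ on $C$. By continuity of $v$, the curve stays away from the walls over compact subsets of $J$. Its projection to $J$ is thus a proper local diffeomorphism. Hence this part of $C$ is a finite union of analytic graphs $x=\gamma(y)$.

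Their number is bounded, by (Z1) applied to $v(\cdot,y)-b$. Each $\gamma$ is simple by rule 3. Its derivative $-v_y/v_x$ vanishes either identically or nowhere, so each graph is a wall.

Refine the partition by all these cuts and walls. On every new cell $v-b$ has constant sign, so $(v-b)_+$ has the form (7). ∎

### C.3 Proof of Theorem 2(d)

Take the input $u=0$. Constants and both coordinates are tame. Go through the ReLU units of $R$, of the layers and of $Q$ in order. By Lemma C.2, an arbitrarily small change in each bias makes the output of that unit tame. The output of the model depends continuously on the biases. Hence $\Psi(0)$ is a uniform limit of tame functions whose complexity is bounded in terms of $L,H,K,\Omega$ alone.

Restrict such a tame function to a horizontal line inside a strip. On each cell it either vanishes identically along the line or, by (Z1), has boundedly many zeros there. So it changes sign fewer than $m$ times along the line, for some $m=m(L,H,K,\Omega)$.

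Any function at uniform distance less than one from $\cos(\pi mx)$ changes sign at least $m$ times on every horizontal line. Each tame approximant is therefore at distance at least one from $\cos(\pi mx)$, and so is the limit $\Psi(0)$. ∎
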